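\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\qed}{\hfill$\diamond$\medskip}
\newcommand{\pf}{\noindent{\bf Proof: }}

\begin{document}

\title{A Short Proof of the Duality for Min-Max Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hell and Rafiey proved that a finite digraph has a Min-Max ordering exactly
when it has no symmetrically invertible pair and no induced cycle of net
length greater than one. We give a short self-contained proof, by induction
on the number of vertices.

The same induction gives their characterization of extended Min-Max
orderings, and the NP-completeness half of their dichotomy for minimum cost
homomorphisms to digraphs.
\end{abstract}

\section{Introduction}

Let $<$ be a linear ordering of the vertices of a digraph $H$. Two arcs
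$xx'$ and $yy'$ {\em cross} if $x<y$ and $y'<x'$, or if $y<x$ and $x'<y'$.
The ordering is a {\em Min-Max ordering} if $xy'$ and $yx'$ are arcs whenever
$xx'$ and $yy'$ are crossing arcs.

These orderings, and a cyclic extension of them, give polynomial time
algorithms for minimum cost homomorphism problems \cite{gry}. Hell and Rafiey
\cite{hr} characterized the digraphs that have them by two obstructions, and
deduced a dichotomy for those problems. (The journal versions are
\cite{hr1,hr2}.) The proof in \cite{hr} selects components of a digraph of
vertex pairs in order of decreasing height, and shows that a cyclic sequence
of selected pairs can always be avoided. To do so it moves such sequences, of
arbitrary length, to extremal positions along walks synchronized by a lemma
on common pre-images. Balanced and unbalanced components need separate
arguments.

Our proof starts from an arbitrary selection of components. This gives a
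tournament that has the Min-Max property but may fail to be transitive. We
pass to a smaller digraph, order it by induction, and lift the ordering back.
The lifting works because of a stronger induction hypothesis: the ordering
must respect the covering relation of the tournament on certain sets of
vertices. The main tool is one lemma about cyclic triangles. Heights,
constricted walks, extremal vertices and common pre-images are not used, and
balanced and unbalanced digraphs are handled together.

Several ingredients come from earlier work. The pair digraph, the pairing of
its components, and circular chains are from \cite{hr}. The induction scheme
is the one Kazda \cite{kazda} used to show that Maltsev digraphs have a
majority polymorphism; for the rectangular digraphs he considers, our smaller
digraph is his quotient $G^+$. Tournaments with the Min-Max property are the
symmetric tournament pairs of \cite{ccj}. For finite-valued cost functions
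they can always be replaced by linear orderings \cite[Appendix A]{ktz}, but
for digraphs this fails already for the directed triangle. Repairing a
non-transitive orientation by studying its cyclic triangles goes back to
Ghouila-Houri \cite{gh}, and our Lemma \ref{triangle} plays a role like that
of Lemma 2.4 in \cite{hr}. The covering relation of a tournament is classical
\cite{miller}. The question whether transitivity may be dropped also arises
in level planarity, where it is settled through a Hanani--Tutte theorem
\cite{brs}, and where natural greedy constructions fail \cite{fprs}.

Sections 2 and 3 contain the whole proof of the characterization, and rely on
none of these results. Sections 4 and 5 apply the method to extended
orderings and to the dichotomy.

\section{Min-Max Orderings and Tournaments}

Digraphs are finite, and may have loops and pairs of opposite arcs.
Connectivity and components are meant in the weak sense. A walk may use arcs
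forward or backward, and its {\em net length} counts each forward step as
$+1$ and each backward step as $-1$. Cycles need not be directed, and they
include loops and pairs of opposite arcs. The net length of a cycle is taken
in a direction that makes it non-negative. A cycle is {\em induced} if there
are no further arcs among its vertices.

The {\em period} of a connected digraph is the greatest common divisor of the
net lengths of its closed walks; it is zero when all of them are zero. A
cycle of net length $m$, viewed as a digraph on its own, has period $m$.

The {\em pair digraph} $H^*$ has as vertices the ordered pairs of distinct
vertices of $H$. It has an arc from $(x,y)$ to $(x',y')$ when $xx'$ and $yy'$
are arcs of $H$ and at least one of $xy',yx'$ is not. (This condition by
itself forces $x\ne y$ and $x'\ne y'$.) Vertices $u,v$ form a {\em
symmetrically invertible pair}, or {\em sym-invertible pair}, if $(u,v)$ and
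$(v,u)$ lie in one component of $H^*$. In the language of \cite{hr}, the two
coordinates of a walk from $(u,v)$ to $(v,u)$ are congruent walks that avoid
each other.

\begin{theorem}[Hell and Rafiey \cite{hr}]\label{main}
A digraph has a Min-Max ordering if and only if it has no sym-invertible pair
and no induced cycle of net length greater than one.
\end{theorem}

A {\em tournament} on $V(H)$ is an irreflexive relation $\prec$ in which any
two distinct vertices satisfy exactly one of $x\prec y$ and $y\prec x$.
Crossing arcs and the Min-Max property are defined for tournaments just as
for orderings. Thus $\prec$ is a {\em Min-Max tournament} exactly when
$x\prec y\Leftrightarrow x'\prec y'$ for every arc $(x,y)(x',y')$ of $H^*$,
that is, when the pairs in $\prec$ form a union of components of $H^*$.

\begin{lemma}\label{tour}
A digraph $H$ with no sym-invertible pair has a Min-Max tournament.
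\end{lemma}

\pf Exchanging the two coordinates is an automorphism of $H^*$. It maps no
component to itself, so it matches the components in pairs. Take one
component from each pair. \qed

\begin{lemma}\label{induced}
A connected digraph of non-zero period has an induced cycle of positive net
length.
\end{lemma}

\pf Let $C$ be a shortest closed walk of non-zero net length. It cannot be
split into two shorter closed walks whose net lengths add up to its own. In
particular $C$ is a cycle. If it has length one, it is induced. Otherwise the
digraph has no loops, so $C$ is induced if it has length two. If $C$ is
longer, the digraph has no opposite arcs either. A further arc would then
join two non-consecutive vertices of $C$, and give a splitting. \qed

We now define the smaller digraph. Consider the equivalence relation on the
arcs of $H$ generated by having the same tail or having the same head. We
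call its classes {\em bundles}. The two {\em sides} of a bundle $P$ are the
set $t(P)$ of its tails and the set $h(P)$ of its heads; they may intersect.
A vertex $x$ is a tail of at most one bundle, denoted $x^+$, and a head of at
most one bundle, denoted $x^-$. It is {\em inner} if both exist. The {\em
bundle digraph} $B(H)$ has the bundles as vertices, and its arcs are the
pairs $x^-x^+$ with $x$ inner.

\begin{lemma}\label{smaller}
Suppose $H$ is connected, has at least two vertices, and is not a directed
cycle. Then $B(H)$ is connected, has fewer vertices than $H$, and has the
same period as $H$.
\end{lemma}

\pf Arcs with a common end lie in equal or adjacent bundles, so $B(H)$ is
connected. The sets $t(P)$ are non-empty and disjoint, and so are the sets
$h(P)$. If there were at least $|V(H)|$ bundles, each of these families would
partition $V(H)$ into singletons. All in-degrees and out-degrees would then
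be one, and $H$ would be a directed cycle.

Take a closed walk in $H$ whose $i$-th step has sign $\epsilon_i=\pm1$ and
uses an arc of the bundle $P_i$, with subscripts read cyclically. If
$\epsilon_i\ne\epsilon_{i+1}$, then $P_i=P_{i+1}$. Otherwise $B(H)$ has a
step of sign $\epsilon_i$ from $P_i$ to $P_{i+1}$. So $B(H)$ has a closed
walk of net length $\sum(\epsilon_i+\epsilon_{i+1})/2=\sum\epsilon_i$.

Conversely, any two tails of a bundle are joined by an alternating walk of
net length zero. Hence for each arc $x^-x^+$ of $B(H)$ there is a walk of net
length one from any tail of $x^-$, through $x$, to any tail of $x^+$. After
fixing one tail in each bundle, this turns each closed walk of $B(H)$ into a
closed walk of $H$ of the same net length. \qed

\begin{lemma}\label{two}
For distinct bundles $P,Q$, all pairs in $t(P)\times t(Q)$ and in
$h(P)\times h(Q)$ lie in a single component $X(P,Q)$ of $H^*$.
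\end{lemma}

\pf If $xx'\in P$ and $yy'\in Q$, then $xy'$ is not an arc, since it would
belong to both bundles. So $(x,y)(x',y')$ is an arc of $H^*$. Replacing
$xx'$, or $yy'$, by an arc with the same tail or the same head keeps one end
of this arc of $H^*$ fixed. Such replacements reach every choice of an arc
from $P$ and an arc from $Q$. \qed

A {\em circular chain} is a sequence $(a_0,a_1),(a_1,a_2),\dots,(a_n,a_0)$ of
vertices of $H^*$.

\begin{lemma}\label{chain}
If $H$ is connected and has period greater than one, then some component of
$H^*$ contains a circular chain.
\end{lemma}

\pf We use induction on $|V(H)|$, which is at least two. If $H$ is a directed
cycle on $0,1,\dots,n-1$, the pairs $(i,i+1)$, taken modulo $n$, form both a
circular chain and a directed cycle of $H^*$. Otherwise, by Lemma
\ref{smaller} and induction, one component of $B(H)^*$ contains a circular
chain $(P_0,P_1),\dots,(P_n,P_0)$. Every arc of $B(H)^*$ has the form
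$(x^-,y^-)(x^+,y^+)$, and $X(x^-,y^-)=X(x^+,y^+)$ because both contain
$(x,y)$. Hence $X(P_0,P_1)=\dots=X(P_n,P_0)$, and any vertices
$a_i\in t(P_i)$ give a circular chain in this component. \qed

This proves {\bf the necessity in Theorem \ref{main}}. Indeed, if $<$ is a
Min-Max ordering of $H$, each component of $H^*$ is contained in $<$ or in
$>$, so it contains no circular chain. But a sym-invertible pair gives a
circular chain of two pairs in one component. An induced cycle $C$ of net
length greater than one also gives a circular chain in one component, by
Lemma \ref{chain} applied to $C$, since $C^*$ is a subgraph of $H^*$.

\section{The Construction}

Throughout this section $\prec$ is a Min-Max tournament of $H$. Reversing all
arcs of $H$ preserves the Min-Max property, exchanges tails with heads, and
reverses all arcs of $B(H)$. We refer to this as {\em symmetry}.

By Lemma \ref{two}, there is a tournament on the bundles, also written
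$\prec$, such that for distinct bundles $P,Q$ and all $xx'\in P$, $yy'\in Q$,
\begin{equation}\label{lift}
P\prec Q\iff x\prec y\iff x'\prec y'.
\end{equation}

\begin{lemma}\label{nocross}
The tournament $\prec$ on the bundles is a Min-Max tournament of $B(H)$.
Moreover, no Min-Max ordering of $B(H)$ has crossing arcs.
\end{lemma}

\pf If $x^-\prec y^-$ and $y^+\prec x^+$, then (\ref{lift}) gives both
$x\prec y$ and $y\prec x$. So no two arcs of $B(H)$ cross in $\prec$, which
proves the first statement. Call two distinct vertices with two distinct
common out-neighbours a {\em square}. A square contains crossing arcs in
every tournament, so $B(H)$ has no square. Crossing arcs in a Min-Max
ordering would produce one. \qed

\begin{lemma}\label{triangle}
Suppose $x\prec y\prec z\prec x$. If $x,y,z$ are tails of one bundle, they
have the same out-neighbours. If they are heads of one bundle, they have the
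same in-neighbours.
\end{lemma}

\pf By symmetry we may take $x,y,z\in t(P)$, and by rotating the triangle it
suffices to compare $x$ and $y$. If their out-neighbourhoods differ, there
are arcs $xx',yy'$ such that $xy',yx'$ are not both arcs. Then $x'\prec y'$.
We claim that every arc $ww'\in P$ satisfies
\begin{equation}\label{between}
y\prec w\prec x\iff y'\prec w'\prec x'.
\end{equation}
Let $y\prec w\prec x$. If $wx'$ is an arc, it crosses $yy'$, so $yx'$ and
$wy'$ are arcs. If $wy'$ is an arc, it crosses $xx'$, so $xy'$ and $wx'$ are
arcs. Either possibility thus leads to both $xy'$ and $yx'$, so neither $wx'$
nor $wy'$ is an arc. Therefore $w'\notin\{x',y'\}$, and $ww'$ crosses neither
$xx'$ nor $yy'$. This says that $y'\prec w'\prec x'$. The converse
implication follows by symmetry.

The left side of (\ref{between}) depends only on the tail of $ww'$, and the
right side only on its head. So their common truth value is the same for all
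arcs of $P$. Yet it is true for an arc with tail $z$, and false for $xx'$.
\qed

For $S\subseteq V(H)$ and $x,y\in S$, write $x\prec_S y$ if $x\prec y$ and
there is no $z\in S$ with $y\prec z\prec x$. This is the {\em covering
relation} on $S$. Equivalently, $x\prec y$ and every $z\in S$ with $z\prec x$
has $z\prec y$. The second form shows that $\prec_S$ is a strict partial
order. Note also that $x\prec_S y$ implies $x\prec_{S'}y$ whenever
$x,y\in S'\subseteq S$.

\begin{theorem}\label{build}
Let $H$ be a connected digraph of period zero or one, with a Min-Max
tournament $\prec$. Then $H$ has a Min-Max ordering that extends $\prec_S$
for every side $S$ of every bundle.
\end{theorem}

\pf We use induction on $|V(H)|$, the case of one vertex being trivial. If
$H$ has more vertices, its period shows that it is not a directed cycle. By
Lemmas \ref{smaller} and \ref{nocross}, the induction hypothesis applies to
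$B(H)$ with the tournament (\ref{lift}). Let $<$ be the resulting ordering of
the bundles. Define strict partial orders $<_t$ on the tails of $H$, and
$<_h$ on the heads of $H$, by
\begin{align*}
x<_t y &\quad\text{if}\quad x^+<y^+,\ \text{ or }\ x^+=y^+=P\text{ and }x\prec_{t(P)}y,\\
x<_h y &\quad\text{if}\quad x^-<y^-,\ \text{ or }\ x^-=y^-=P\text{ and }x\prec_{h(P)}y.
\end{align*}

\noindent{\bf Claim 1.} {\em If $x,y$ are inner and $x<_h y$ or $x<_t y$,
then $x^-\le y^-$ and $x^+\le y^+$.}

\smallskip
By symmetry let $x<_h y$, so that $x^-\le y^-$. Suppose $y^+<x^+$. By Lemma
\ref{nocross} the arcs $x^-x^+$ and $y^-y^+$ do not cross in $<$. Hence $x^-$
and $y^-$ are the same bundle $P$, and $x\prec_{h(P)}y$. By (\ref{lift}) we
have $x^+\prec y^+$.

In $B(H)$, the vertices $x^+,y^+$ have the common in-neighbour $P$, so they
lie in the head set $S$ of one bundle of $B(H)$. Since $<$ extends $\prec_S$,
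we cannot have $x^+\prec_S y^+$. So some $Z\in S$ satisfies
$y^+\prec Z\prec x^+$. By Lemma \ref{triangle}, applied to $B(H)$, the vertex
$P$ is an in-neighbour of $Z$ as well. That is, some $z\in h(P)$ has $z^+=Z$.
Now (\ref{lift}) gives $y\prec z\prec x$, contrary to $x\prec_{h(P)}y$.

\medskip
\noindent{\bf Claim 2.} {\em The union of $<_t$ and $<_h$ is acyclic.}

\smallskip
Otherwise take a shortest directed cycle in the union. By transitivity its
steps alternate between $<_t$ and $<_h$ all the way around, so all its
vertices are inner. By Claim 1, neither $x^-$ nor $x^+$ ever decreases along
the cycle, so both are constant. Thus the cycle lies in a set
$S=h(P)\cap t(Q)$, and each of its steps belongs to the partial order
$\prec_S$. This is impossible.

\medskip
By Claim 2 there is a linear ordering of $V(H)$, again written $<$, that
extends $<_t$ and $<_h$. It extends $\prec_S$ for every side $S$. To check the
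Min-Max property, let $xx'\in P$ and $yy'\in Q$ be arcs with $x<y$ and
$y'<x'$. The first inequality gives $P\le Q$ and the second gives $Q\le P$,
so $P=Q$.

Suppose $xy'$ or $yx'$ is not an arc. Then $x,y$ have different
out-neighbourhoods, and $x',y'$ have different in-neighbourhoods. By Lemma
\ref{triangle}, the vertices $x,y$ are comparable in $\prec_{t(P)}$, and
$x',y'$ are comparable in $\prec_{h(P)}$. So $<$ agrees with $\prec$ on both
pairs, and $xx',yy'$ cross in $\prec$. This contradicts the Min-Max property
of $\prec$. \qed

We can now prove {\bf the sufficiency in Theorem \ref{main}}. Suppose $H$ has
neither obstruction. By Lemma \ref{tour} it has a Min-Max tournament, which
restricts to one on each component. By Lemma \ref{induced} each component has
period zero or one, so Theorem \ref{build} gives it a Min-Max ordering. Place
these orderings one after another. Arcs from different components do not
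cross, and we obtain a Min-Max ordering of $H$. \qed

We have in fact shown that each statement below implies the next, and that
the last implies the first.

\begin{corollary}\label{equiv}
For every digraph $H$, the following are equivalent:
\begin{enumerate}
\item $H$ has a Min-Max ordering;
\item no component of $H^*$ contains a circular chain;
\item $H$ has no sym-invertible pair and no induced cycle of net length
greater than one;
\item $H$ has no sym-invertible pair, and each component of $H$ has period
zero or one.
\end{enumerate}
\end{corollary}

The proof also finds the ordering in polynomial time when it exists. There
are at most $|V(H)|$ levels of recursion, and each computes bundles, covering
relations, and one topological sort.

\section{Extended Min-Max Orderings}

For $k\ge1$, a {\em $k$-labelling} of $H$ is a map
$\ell:V(H)\to\mathbb{Z}_k$ with $\ell(x')=\ell(x)+1$ for every arc $xx'$. In
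other words, it is a homomorphism to the directed cycle of length $k$. If it
exists, the net length of every closed walk is a multiple of $k$.

Given $\ell$, a {\em $k$-Min-Max ordering} consists of a linear ordering of
each class $\ell^{-1}(i)$, such that the Min-Max condition holds for any two
arcs whose tails have the same label. The pairs with equal labels form a
union $H^{(k)}$ of components of $H^*$. A {\em sym-$k$-invertible pair} is a
sym-invertible pair with equal labels. The equivalence of the first and third
statements below is Theorem 4.1 of \cite{hr}.

\begin{theorem}\label{maink}
For a digraph $H$ with a given $k$-labelling, the following are equivalent:
\begin{enumerate}
\item $H$ has a $k$-Min-Max ordering;
\item no component of $H^{(k)}$ contains a circular chain;
\item $H$ has no sym-$k$-invertible pair and no induced cycle of net length
other than $0$ and $k$;
\item $H$ has no sym-$k$-invertible pair, and each component of $H$ has
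period $0$ or $k$.
\end{enumerate}
\end{theorem}

\pf Repeat the proof of Corollary \ref{equiv} with $H^{(k)}$ in place of
$H^*$, with period $k$ in place of period one, and with tournaments and
orderings taken on each class separately. We check that every comparison it
uses is still defined.

All tails of a bundle have one label $i$, and all its heads have the label
$i+1$. Giving the bundle the label $i$ defines a $k$-labelling of $B(H)$, and
(\ref{lift}) defines a tournament on each of its classes. Lemma
\ref{triangle} and the relations $\prec_S$ compare only vertices within a
side. The relations $<_t$ and $<_h$ hold only between vertices $x,y$ with
equal labels. For such vertices $x^-,y^-$ have equal labels, and so do
$x^+,y^+$, whenever they exist.

The only other change concerns directed cycles. In Lemma \ref{chain} the
cycle now has length $mk$ with $m>1$. The pairs $(i,i+k)$ form a directed
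cycle of $H^{(k)}$, which contains the circular chain
$(0,k),(k,2k),\dots,((m-1)k,0)$. In Theorem \ref{build} the directed cycle of
length $k$ is an additional base case. It is trivial, since each class is a
single vertex. \qed

\section{The NP-completeness Proof}

An instance of MinHOM$(H)$ consists of a digraph $G$, an integer cost for
mapping each vertex of $G$ to each vertex of $H$, and a bound. The question
is whether some homomorphism (arc-preserving map) of $G$ to $H$ has total
cost within the bound. By using prohibitive costs, we may also restrict each
vertex of $G$ to a {\em list} of allowed images. Unspecified costs below are
zero.

\begin{theorem}[\cite{gry,hr}]\label{dich}
If each component of $H$ has, for some $k\ge1$, a $k$-labelling with a
$k$-Min-Max ordering, then MinHOM$(H)$ is solvable in polynomial time. For
all other $H$ it is NP-complete.
\end{theorem}

We state the theorem by components because $k$ may have to vary, as in the
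disjoint union of directed cycles of lengths two and three. For the first
half we quote the known result that MinHOM is solvable in polynomial time for
every digraph with a $k$-Min-Max ordering. (See \cite[Theorem 2.2]{gry} for
$k\ge2$ and \cite[Theorem 2.8]{kg} for $k=1$, in the arXiv numbering.) One
then tries each component of $H$ for each component of the input.

We prove the second half, beginning with a variant of the gadget lemma of
\cite{hr}.

\begin{lemma}\label{gadget}
Let $x\ne y$ be vertices of $H$. Let $F$ be a digraph with lists and integer
costs, in which two distinct vertices $s,s'$ have the list $\{x,y\}$. Suppose
all list homomorphisms of $F$ to $H$ have non-negative cost, and the images
of $(s,s')$ under those of cost zero are exactly $(x,y),(y,x),(x,x)$. Then
MinHOM$(H)$ is NP-hard.
\end{lemma}

\pf Given a graph, give its vertices the list $\{x,y\}$ and replace each edge
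by a copy of $F$ attached at $s,s'$, adding up the costs. Charge one more
unit for each original vertex mapped to $x$. A vertex cover $U$ yields a
homomorphism of cost $|U|$. Conversely, given a list homomorphism, take the
original vertices mapped to $x$, together with one end of each edge whose
copy of $F$ has positive cost. This is a vertex cover of size at most the
total cost. So the minimum cost is the minimum size of a vertex cover. \qed

\begin{theorem}\label{hard}
Let $H$ be a connected digraph of period $0$ or $k$, with a $k$-labelling and
a sym-$k$-invertible pair. Then MinHOM$(H)$ is NP-hard.
\end{theorem}

\pf We use induction on $|V(H)|$. Two vertices share a label, so $H$ is
neither a single vertex nor a directed cycle (which would have length $k$).
Thus Lemma \ref{smaller} applies. Let $X$ be a component of $H^{(k)}$
containing a pair and its reverse. It has arcs, and is invariant under
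exchanging the coordinates.

Note that an instance can impose the condition $f(u)^+=f(v)^+$ on a
homomorphism $f$. It suffices to join $u$ to $v$ by an alternating path of
length $2|V(H)|$ that begins with a forward arc. Beginning with a backward
arc imposes $f(u)^-=f(v)^-$.

\medskip
\noindent{\bf Case 1.} {\em Some arc $(x,y)(x',y')$ of $X$ has $xx'$ and
$yy'$ in one bundle.}

Fix a sequence of arcs from $xx'$ to $yy'$ in which consecutive arcs have the
same tail or the same head. As long as both $xy'$ and $yx'$ are missing from
$H$, replace $xx'$ by the next arc of the sequence. One of the two stays
missing, so we still have an arc of $X$. Hence the process stops before
reaching $yy'$, with exactly one of $xy',yx'$ present. After exchanging
coordinates if necessary, it is $xy'$.

Extend this arc to a walk $(x_0,y_0),\dots,(x_n,y_n)$ in $X$ from $(x,y)$ to
$(y,x)$. Let $F$ be a path $s_0,\dots,s_n$ with the same pattern of forward
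and backward steps, and give $s_i$ the list $\{x_i,y_i\}$. Put $\beta_i=0$ if
$s_i$ is mapped to $x_i$, and $\beta_i=1$ if it is mapped to $y_i$. The
$i$-th arc allows both choices with $\beta_{i-1}=\beta_i$, and at most one
other choice. So on list homomorphisms
$|\beta_i-\beta_{i-1}|=\pm(\beta_i-\beta_{i-1})$, with a sign depending only
on $i$. Therefore $\sum_{i\ge2}|\beta_i-\beta_{i-1}|$ is a sum of vertex
costs. It vanishes exactly when $\beta_1=\dots=\beta_n$. The first arc allows
exactly $(\beta_0,\beta_1)=(0,0),(1,1),(0,1)$. At cost zero these send
$(s_0,s_n)$ to $(x,y),(y,x),(x,x)$, so Lemma \ref{gadget} applies.

\medskip
\noindent{\bf Case 2.} {\em $B(H)$ contains a square.}

Let its arcs be $PP',QQ',PQ',QP'$, arising from inner vertices $a,b,x,y$
respectively. Take vertices $s,s'$ with the list $\{x,y\}$ and a vertex $r$
with the list $\{a,b,x\}$. Impose $f(s)^-=f(r)^-$ and $f(r)^+=f(s')^+$. The
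three images of $r$ send $(s,s')$ to $(x,y),(y,x),(x,x)$, and Lemma
\ref{gadget} applies again.

\medskip
\noindent{\bf Case 3.} {\em Neither of the above holds.}

To each arc $(x,y)(x',y')$ of $X$ assign the pair formed by the bundles of
$xx'$ and $yy'$. These bundles are distinct, so the pair is a vertex of
$B(H)^{(k)}$. Arcs of $X$ with the same tail or the same head receive the
same pair. An arc entering $(x,y)$ and an arc leaving it receive $(x^-,y^-)$
and $(x^+,y^+)$, which are adjacent because $B(H)$ has no square. So the
assigned pairs lie in one component, and they are closed under exchanging the
coordinates. Thus $B(H)$ has a sym-$k$-invertible pair, and MinHOM$(B(H))$ is
NP-hard by induction.

It remains to reduce this problem to MinHOM$(H)$. Allow each input vertex $u$
to be mapped to any tail $x$ of $H$, at the given cost of mapping $u$ to
$x^+$. Replace each input arc $uv$ by an arc $u_1v_1$ on two new vertices,
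and impose $f(u)^+=f(u_1)^+$ and $f(v_1)^+=f(v)^+$. These conditions can be
met exactly when $f(u)^+f(v)^+$ is an arc of $B(H)$, so the two instances are
equivalent. \qed

To finish the {\bf proof of Theorem \ref{dich}}, let $H_0$ be a component
that violates its hypothesis. Let $k$ be the period of $H_0$, or $k=1$ if the
period is zero. The net lengths of walks from a fixed vertex, taken modulo
$k$, define a $k$-labelling of $H_0$. By Theorem \ref{maink} there is a
sym-$k$-invertible pair in $H_0$, so MinHOM$(H_0)$ is NP-hard by Theorem
\ref{hard}. Restricting all lists to $V(H_0)$ reduces this problem to
MinHOM$(H)$, which is clearly in NP. \qed

\end{document}
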